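# Adaptive Risk Bounds for Trend Filtering with Arbitrary Design and Heavy-Tailed Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a minimum length condition, constrained trend filtering of order $r$ estimates a discrete spline with $k$ knots at the rate $\frac{k+1}{n}\log\frac{en}{k+1}$. Guntuboyina, Lieu, Chatterjee and Sen derived this from a sharp oracle inequality for equally spaced design points and Gaussian errors. We prove a stronger oracle inequality for every design and for independent errors with only $4r/(2r-1)$ moments. It covers every $r\ge1$, and both the constrained and the penalized estimator. The number $4r/(2r-1)$ cannot be lowered. Below it, we determine the worst-case risk up to constants for the penalized estimator, and up to at most one logarithmic factor for the constrained estimator. We also bound the integrated risk under random design.

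**Keywords:** discrete splines, moment conditions, oracle inequality, total variation, volume sampling.

## 1. Introduction

Suppose that at points $0\le x_1<\dots<x_n\le1$ we observe
$$Y_i=\theta_i^*+\xi_i,\qquad \theta_i^*=f^*(x_i),$$
where, for some $p\ge2$,
$$\xi_1,\dots,\xi_n\text{ are independent},\qquad \mathbb E\xi_i=0,\qquad \mathbb E|\xi_i|^p\le\sigma^p. \tag{1}$$
For a set $T$ of indices, let $\theta[T]=\sum_{i\in T}\theta_i/\prod_{l\in T\setminus\{i\}}(x_i-x_l)$ be the divided difference of $\theta\in\mathbb R^n$ on $T$. Fix $r\ge1$ and put
$$d_j(\theta)=\theta[\{j,\dots,j+r-1\}],\qquad (D\theta)_j=d_{j+1}(\theta)-d_j(\theta),\qquad V(\theta)=\sum_{j=1}^{n-r}|(D\theta)_j|.$$
The constrained and penalized trend filtering estimators [9, 14, 15, 17] are
$$\hat\theta_V=\operatorname*{argmin}_{V(\theta)\le V}\|Y-\theta\|^2,\qquad \hat\theta_\lambda=\operatorname*{argmin}_{\theta}\Big\{\tfrac12\|Y-\theta\|^2+\lambda V(\theta)\Big\}.$$
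When $x_i=i/n$, the matrix $D$ is $n^{r-1}/(r-1)!$ times the ordinary $r$th difference matrix. The risk of an estimator is $R(\hat\theta,\theta^*)=n^{-1}\mathbb E\|\hat\theta-\theta^*\|^2$.

Our subject is strong sparsity, where $D\theta^*$ has $k\ll n$ nonzero entries. The main theorem of Guntuboyina, Lieu, Chatterjee and Sen [7, Theorem 2.2] is an oracle inequality for $\hat\theta_V$ with leading constant one. For $V=V(\theta^*)$, and under a minimum length condition on the polynomial pieces, it gives
$$R(\hat\theta_V,\theta^*)\le C\sigma^2\,\frac{k+1}{n}\log\frac{en}{k+1}. \tag{2}$$
Earlier results for $r=1$ are in [5, 10]. For the penalized estimator with $r\ge2$, the bound in [7] has an additional term $(k+1)^{2r}/n$. Ortelli and van de Geer [12] removed this term for $r\le4$, at the price of a further factor $\log n$.

Both [7] and [12] assume equally spaced points and Gaussian errors. Section 5.1 of [7] conjectures that the results persist when all gaps are of order $1/n$, and leaves random design open. For heavy tails, Madrid Padilla and Chatterjee [11] obtain fast rates by passing to quantile trend filtering and a Huber-type loss. They note that the least squares theory requires sub-Gaussian errors.

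It is not evident how many moments least squares should need. Two suffice for adaptation in isotonic regression [18, 4]. Han and Wellner [8] show that slightly more than two suffice in convex regression with uniform random design, but that unimodal regression has no such robustness.

We find that the answer for trend filtering is
$$p_r=\frac{4r}{2r-1},$$
so that $p_1=4$, $p_2=8/3$ and $p_3=12/5$. Our results are as follows.

1. With $p_r$ moments, the oracle inequality of [7] holds in a stronger form, for every design (Theorem 2.1). The penalized estimator has the same rate for every $r$ (Theorem 2.5).
2. With $2\le p<p_r$ moments, (2) still holds when $k+1\le n^{(2r-1)(1-2/p)}$ (Corollary 2.3). In particular, finite variance suffices for bounded $k$.
3. For $p<p_r$, (2) fails by a power of $n$ for larger $k$. For the penalized estimator with deterministic tuning, it fails already for bounded $k$ (Theorem 2.6).

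Section 2 states the results, Section 3 outlines the arguments, and Section 4 describes what remains open. The proofs are in Appendices A–C.

## 2. Main Results

We assume $n\ge2r$ and $2\le p\le p_r$. The upper restriction loses nothing, since (1) for a larger exponent implies (1) for $p_r$. Unless stated otherwise, the positive constants $C,c$ and those implicit in $\asymp$ depend only on $r$ and $p$. In particular, they do not depend on the design.

The *knots* of $\theta$ are the indices $j_1<\dots<j_k$ at which $D\theta$ is nonzero. Let $s_1,\dots,s_k$ be the signs of these entries. Set $j_0=0$, $j_{k+1}=n-r+1$ and $s_0=s_{k+1}=0$. On each *piece*
$$I_i=\{j_i+1,\dots,j_{i+1}+r-1\},\qquad 0\le i\le k,$$
the vector $\theta$ agrees with a polynomial of degree less than $r$. The design enters our bounds only through
$$\rho(I)^2=\min_{Q\text{ monic of degree }r-1}\ \sum_{l\in I}Q(x_l)^2,\qquad \Gamma(\theta)=\sum_{i:\,s_i\ne s_{i+1}}\frac{n}{\rho(I_i)^2}.$$
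Define two effective numbers of pieces,
$$K(\theta)=\max\{k+1,\Gamma(\theta)^{1/(2r)}\},\qquad K_*(\theta)=\max\{k+1,\Gamma(\theta)^{1/(2r-1)}\}.$$
They satisfy $K\le K_*$.

The quantity $\Gamma$ is easy to bound. Suppose that $I$ contains $\nu$ disjoint $r$-subsets, in each of which the design points are at mutual distance at least $\eta$. On such a subset $T$, a monic $Q$ of degree $r-1$ satisfies $1=Q[T]\le r\eta^{1-r}\max_{l\in T}|Q(x_l)|$. Hence
$$\rho(I)^2\ge\nu\eta^{2r-2}/r^2. \tag{3}$$
If all gaps $x_{l+1}-x_l$ are at least $c_0/n$, take $\nu=\lfloor|I|/r\rfloor$ arithmetic progressions of step $\nu$. This gives
$$\Gamma(\theta)\le C(r,c_0)\sum_{i:\,s_i\neq s_{i+1}}(n/|I_i|)^{2r-1}. \tag{4}$$
For such designs, $\Gamma(\theta)\le C(r,c_0,c_1)(k+1)^{2r}$ under the *minimum length condition*
$$|I_i|\ge\frac{c_1n}{k+1}\quad\text{whenever }s_i\ne s_{i+1}. \tag{5}$$
Condition (5) is implied by the condition of the same name in [7].

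Finally, write $\alpha=2r(1-2/p)$, which lies in $[0,1]$ and equals one exactly when $p=p_r$. For $0<t\le1$ let
$$\psi(t)=t\log(e/t),\qquad \Psi_p(t)=\psi(t)+t^\alpha,$$
and extend both functions as constants to $t\ge1$. Note that $\Psi_{p_r}\le2\psi$.

### 2.1. Results for the Constrained Estimator

**Theorem 2.1.** *Assume (1). For every design, every $\theta^*\in\mathbb R^n$ and every $V\ge0$,*
$$R(\hat\theta_V,\theta^*)\le\inf_{\theta:\,V(\theta)=V}\Big\{\frac1n\|\theta-\theta^*\|^2+C\sigma^2\,\Psi_p\Big(\frac{K(\theta)}n\Big)\Big\}.$$

**Remark 2.1 (Comparison to existing results).** Let $x_i=i/n$ and $p=p_r$. The remainder $\Delta_r(\theta)$ in [7, Theorem 2.2] is at least
$$\frac1n\Big\{k+1+\delta_r^2(\theta)\Big(\frac n{k+1}\Big)^{2r-1}\Big\}\log\frac{en}{k+1},$$
where $\delta_r^2(\theta)\ge\sum_{s_i\ne s_{i+1}}|I_i|^{1-2r}$. Since $K\le k+1+\Gamma(k+1)^{1-2r}$, inequality (4) gives $\psi(K/n)\le C\Delta_r(\theta)$. Thus Theorem 2.1 contains that theorem.

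The new remainder can also be much smaller. For $r=1$ and a single jump at distance $\sqrt n$ from the last index, $\Delta_1\asymp n^{-1/2}\log n$, whereas $\psi(K/n)\asymp n^{-3/4}\log n$.

When $p<p_r$ and the knots are few, the following bound is better.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1,*
$$R(\hat\theta_V,\theta^*)\le\inf_{\substack{\theta:\,V(\theta)=V\\K_*(\theta)\le n}}\Big\{\frac1n\|\theta-\theta^*\|^2+C\sigma^2\Big[\psi\Big(\frac{K(\theta)}n\Big)+n^{2/p-1}\psi\Big(\frac{K_*(\theta)}n\Big)\Big]\Big\}.$$

For a signal with $k$ knots, write
$$\kappa=\frac{k+1}n,\qquad H=n^{2/p-2}(k+1)^{2r/(2r-1)}.$$

**Corollary 2.3.** *Assume (1). If $\theta^*$ has $k$ knots, $\Gamma(\theta^*)\le C_1(k+1)^{2r}$ and $V=V(\theta^*)$, then*
$$R(\hat\theta_V,\theta^*)\le C(r,p,C_1)\,\sigma^2\Big[\psi(\kappa)+\min\{\kappa^\alpha,\ H\log(e/\kappa)\}\Big].$$
*In particular, (2) holds if $p=p_r$, and also if $k+1\le n^{(2r-1)(1-2/p)}$.*

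Together with (4), this extends (2) to the designs proposed in [7, Section 5.1], and no upper bound on the gaps is needed.

For random design we extend $\hat\theta_V$ to $[0,1]$ by discrete spline interpolation [16]:
$$\hat f(x)=P(x)+\sum_{j=1}^{n-r}(D\hat\theta_V)_j\,1\{x>x_{j+r-1}\}\prod_{l=1}^{r-1}(x-x_{j+l}).$$
Here $P$ is the polynomial of degree less than $r$ that interpolates the first $r$ fitted values. Newton's formula shows that $\hat f(x_i)=(\hat\theta_V)_i$ for all $i$.

**Corollary 2.4.** *Let the design be an ordered i.i.d. sample from a density that is at least $c_0>0$ on $[0,1]$. Assume that (1) holds with $p=p_r$ conditionally on the design. Let $f^*$ be a polynomial of degree less than $r$ plus $\sum_{l=1}^k\beta_l(x-z_l)_+^{r-1}$, where $\beta_l\ne0$. Suppose that the successive gaps of $0,z_1,\dots,z_k,1$ are at least $c_0/(k+1)$, and take $V=\sum_l|\beta_l|$.*

*There is $C=C(r,c_0)$ such that, if $n\ge C(k+1)\log n$, then with probability at least $1-1/n$ over the design,*
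$$\mathbb E\Big[\int_0^1(\hat f-f^*)^2\,\Big|\,x_1,\dots,x_n\Big]\le C\sigma^2\psi(\kappa)+CV^2\Big(\frac{\log n}n\Big)^{2r-1}.$$

### 2.2. Results for the Penalized Estimator

**Theorem 2.5.** *Assume (1). Let $1\le m\le n$ and $\lambda\ge\sigma\sqrt n\,m^{1/2-r}$. For every design, every $\theta^*$, and every $\theta$ with at most $m-1$ knots,*
$$R(\hat\theta_\lambda,\theta^*)\le\frac1n\|\theta-\theta^*\|^2+C\Big[\sigma^2\psi\Big(\frac mn\Big)+\frac{\lambda^2\Gamma(\theta)}{n^2}+\sigma^p(\lambda n^{r-1})^{2-p}\Big].$$
*The choice $\lambda=\sigma n^{1-r}(n/m)^{2r/p}$ is allowed, and it gives*
$$R(\hat\theta_\lambda,\theta^*)\le\inf_{\theta:\,K(\theta)\le m}\frac1n\|\theta-\theta^*\|^2+C\sigma^2\Psi_p(m/n).$$

**Remark 2.2 (Comparison to existing results).** Take $p=p_r$ and $x_i=i/n$, and assume (5). With a suitable $m$ of order $k+1$, the penalized estimator satisfies (2) for every $r$. This removes the term $(k+1)^{2r}/n$ of [7]. It also removes the extra logarithm and the restriction $r\le4$ from the rate in [12, Corollary 1.2].

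### 2.3. Necessity of the Moment Condition

In this subsection $x_i=i/n$. Let $\Theta_k$ be the set of vectors with $k$ knots that satisfy (5) with $c_1=1/4$. The suprema below run over $\theta^*\in\Theta_k$ and all errors satisfying (1).

**Theorem 2.6.** *In (a) and (b), let $k\le n/4$ be a positive multiple of $r$.*

*(a) With the infimum taken over deterministic $\lambda$,*
$$\inf_{\lambda\ge0}\ \sup R(\hat\theta_\lambda,\theta^*)\asymp\sigma^2\{\psi(\kappa)+\kappa^\alpha\}.$$

*(b) For the ideally tuned constrained estimator,*
$$\sup R(\hat\theta_{V(\theta^*)},\theta^*)\ge c\sigma^2\big[\psi(\kappa)+\min\{\kappa^\alpha,H\}\big].$$

*(c) Let the errors be i.i.d. from one fixed law with mean zero and finite variance. Suppose that $R(\hat\theta_{V(\theta^*)},\theta^*)/\psi(\kappa)$ is bounded over all $n$, $k$ and $\theta^*\in\Theta_k$. Then the law has finite moments of every order less than $p_r$.*

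The lower bounds in (a) and (b) use i.i.d. symmetric errors. Part (b) matches Corollary 2.3 up to constants when $k+1\ge n^{1-1/(2r)}$ or $k+1\le n^{(2r-1)(1-2/p)}$, and up to a logarithm in between.

As an example, take Student errors with three degrees of freedom. The bound (2) then fails to hold uniformly for total variation denoising, but holds for every order $r\ge2$.

## 3. Proof Ideas

As in [7, 2, 13], the risk is controlled by the directional derivative of $V$ at the comparison vector $\theta$. An important observation in [7], related to one in [10] for $r=1$, is that descent directions are nearly convex or concave of higher order on $O(k+1)$ intervals. We obtain this structure from a subgradient, following the use of interpolating vectors in [12]. Our subgradient is built from least squares polynomials, so it is available for any design.

The main step is a deterministic inequality, Proposition B.2. It bounds the correlation of the noise with any vector $h$ on an interval by two terms. One is $\|h\|$ times a quantity whose second moment is logarithmic. The other is the negative part of $Dh$ times the largest partial sum of the noise.

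To prove it, we subtract from $h$ its interpolating polynomial at $r$ random nodes. After division by any one of the Lagrange polynomials, the residual is nearly monotone. These polynomials sum to one, so at each point one of them is at least $1/r$. The problem therefore splits into $r$ weighted isotonic problems with weights bounded below. Choosing the nodes by volume sampling [1, 6] controls both the residual and the total weight, whatever the design.

We then subdivide every interval on which the partial sums of the noise are too large, in the spirit of the adaptive partitions of [3]. At depth $j$ there are $O(2^j)$ intervals, and the tolerated partial sum is of order $\lambda2^{j(r-1)}$. Summing over depths, the large errors cost $n(\lambda n^{r-1})^{2-p}$ when $\sigma=1$. At the natural value $\lambda=\sqrt nK^{1/2-r}$, with $K<n$, this is at most $K$ exactly when $p\ge p_r$.

## 4. Discussion

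### 4.1. Remaining gaps

For the constrained estimator with $p<p_r$ and intermediate $k$, our upper and lower bounds differ by up to a factor $\log(e/\kappa)$. For a single fixed error law, we do not settle the borderline case in which all moments below $p_r$ are finite but the $p_r$th is not. The lower bounds concern the worst case over $\Theta_k$, and individual signals may have smaller risk.

### 4.2. Tuning

As in [7, 12], the best tuning parameters depend on the signal or on the noise level. The choice in Theorem 2.5 uses $\sigma$, $p$ and an upper bound on $K(\theta^*)$. Data-driven choices are not treated here, and Theorem 2.6(a) does not apply to them.

## Appendix A. Preliminaries

We write $y_+=\max(y,0)$ and $y_-=\max(-y,0)$, and identify a function with its vector of values on the design. Row $j$ of $D$ is *inside* an index interval $A$ if $\{j,\dots,j+r\}\subseteq A$.

The first lemma is classical and goes back to Popoviciu.

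**Lemma A.1.** *For any nonempty index set $T$, $h[T]$ is a convex combination of the divided differences of $h$ on sets of $|T|$ consecutive indices between $\min T$ and $\max T$. The weights do not depend on $h$.*

*Proof.* If $T$ is not consecutive, let $a=\min T$, $c=\max T$ and $U=T\setminus\{a,c\}$. Pick $b\notin T$ with $a<b<c$. The recursion for divided differences gives
$$(x_c-x_a)h[T]=(x_b-x_a)h[U\cup\{a,b\}]+(x_c-x_b)h[U\cup\{b,c\}].$$
Now use induction on $c-a$. ∎

Let $A$ be a set of $N\ge r$ indices. *Volume sampling* draws an $r$-subset $T\subseteq A$ with probability proportional to $\mathcal V(T)^2$, where $\mathcal V(T)$ is the Vandermonde determinant of its design points. Let $P_Th$ be the polynomial of degree less than $r$ that interpolates $h$ on $T$, and let $\ell_{T,t}$, $t\in T$, be the Lagrange polynomials. The following identities are due to Jacobi, to Dereziński and Warmuth [6], and to Avron and Boutsidis [1], respectively.

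**Lemma A.2.** *Let $\Pi$ be the orthogonal projection of $\mathbb R^A$ onto polynomials of degree less than $r$. Then:*

1. *the coefficient of $x^{r-1}$ in $\Pi h$ is $\mathbb E_Th[T]$;*
2. *$\mathbb E_T\|h-P_Th\|^2=(r+1)\|h-\Pi h\|^2$;*
3. *$\mathbb E_T\sum_{t\in T}\|\ell_{T,t}\|^2=r(N-r+1)$.*

*Proof.* Let $Z$ be the $N\times r$ Vandermonde matrix. By the Cauchy–Binet formula, $\det(Z^\top Z)=\sum_T\mathcal V(T)^2$.

For (1), solve the normal equations by Cramer's rule and expand the numerator by Cauchy–Binet.

For (2), let $i\notin T$. The minor of $[Z,h]$ on the rows $T\cup\{i\}$ is $\pm\mathcal V(T)(h-P_Th)_i$. Summing its square over $T$ and $i$ gives
$$(r+1)\det([Z,h]^\top[Z,h])=(r+1)\det(Z^\top Z)\|h-\Pi h\|^2.$$

For (3), put $U=T\setminus\{t\}$. Then $\mathcal V(T)^2\ell_{T,t}(x_i)^2$ equals $\mathcal V(U\cup\{i\})^2$ for $i\notin U$, and is zero for $i\in U$. Each $r$-subset arises as $U\cup\{i\}$ from exactly $r(N-r+1)$ triples $(U,t,i)$. ∎

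Fix a comparison vector $\theta$ with knots $j_i$ and signs $s_i$. The directional derivative of $V$ at $\theta$ is the sublinear function
$$\varphi(h)=\sum_{i=1}^ks_i(Dh)_{j_i}+\sum_{j\text{ not a knot}}|(Dh)_j|.$$
It satisfies $\varphi(h)\le V(\theta+h)-V(\theta)$. Define
$$\Phi_\lambda(z)=\sup_h\{2\langle z,h\rangle-\|h\|^2-2\lambda\varphi(h)\},\qquad F(z)=\sup_{\varphi(h)\le0}\{2\langle z,h\rangle-\|h\|^2\}.$$
Both functions are convex, and $F(z)\le\min\{\Phi_\lambda(z),\|z\|^2\}$ for every $\lambda\ge0$. Optimizing along rays shows that each supremum equals the squared norm of its maximizer. It also shows that
$$F(z)^{1/2}=\sup\{\langle z,h\rangle:\varphi(h)\le0,\ \|h\|\le1\},$$
so $F^{1/2}$ is subadditive. The next lemma is standard; see [2, 13].

**Lemma A.3.** *We have $\|\hat\theta_\lambda-\theta^*\|^2\le\|\theta-\theta^*\|^2+\Phi_\lambda(\xi)$. If $V(\theta)=V$, then $\|\hat\theta_V-\theta^*\|^2\le\|\theta-\theta^*\|^2+F(\xi)$.*

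*Proof.* Let $h=\hat\theta-\theta$. Optimality gives $\langle Y-\hat\theta,h\rangle\ge\lambda\varphi(h)$ in the first case, and $\langle Y-\hat\theta,h\rangle\ge0\ge\varphi(h)$ in the second. Substitute these into
$$\|\hat\theta-\theta^*\|^2-\|\theta-\theta^*\|^2=2\langle\xi,h\rangle-\|h\|^2-2\langle Y-\hat\theta,h\rangle.\qquad∎$$

Finally, define the maximal partial sums
$$X_a(z)=\max_j\Big|\sum_{i\le j}a_iz_i\Big|,\qquad S_A(z)=X_{1_A}(z).$$
For independent centered errors, Doob's inequality gives
$$\mathbb EX_a(\xi)^2\le4\sum_ia_i^2\,\mathbb E\xi_i^2. \tag{6}$$
For a vector $\epsilon$ of independent random signs, Doob's $L^4$ inequality and the maximal Hoeffding inequality give
$$\mathbb EX_a(\epsilon)^4\le10\|a\|^4,\qquad \mathbb P\{X_a(\epsilon)>t\}\le2e^{-t^2/(2\|a\|^2)}. \tag{7}$$

## Appendix B. Proofs of the Main Results

### B.1. A common upper bound

We use three results that are proved in Appendix C. Fix $\theta$, write $\Gamma=\Gamma(\theta)$, and put $\gamma=2\sqrt{r\Gamma/n}$.

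**Lemma B.1.** *There is a sequence $\varepsilon_1,\dots,\varepsilon_{n-r}\in\{-1,1\}$ with at most $k+1$ sign changes such that, for every $h$,*
$$\sum_{j\text{ not a knot}}(\varepsilon_j(Dh)_j)_-\le\varphi(h)+\gamma\|h\|.$$

**Proposition B.2.** *There is $C_0=C_0(r)$ with the following property. Let $A$ be an index interval whose design points span a length at most $\delta$. There is a finite family $\mathcal A$ of vectors supported on $A$, determined by the design, with*
$$\sum_{a\in\mathcal A}\|a\|^2\le C_0\log(e|A|).$$
*Writing $M_A(z)^2=\sum_{a\in\mathcal A}X_a(z)^2$, we have for all $z,h$ and $\varepsilon\in\{-1,1\}$*
$$\langle z_A,h_A\rangle\le M_A(z)\|h_A\|+C_0\,\delta^{r-1}S_A(z)\sum_{j\text{ inside }A}(\varepsilon(Dh)_j)_-.$$

**Lemma B.3.** *Let the $\xi_i$ be independent and symmetric, with $\mathbb E|\xi_i|^p\le2^p$. For $t>0$ put $\tau(t)=\max_i\mathbb E[\xi_i^2e^{-t^2/(8\xi_i^2)}]$. Then $\tau(t)\le Ct^{2-p}$. Moreover, for every $a$ supported on $A$,*
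$$\mathbb E\big[X_a(\xi)^21\{S_A(\xi)>t\}\big]\le C\|a\|^2\big\{\tau(t)+(|A|/t^2)^{p/2}\big\}.$$

**Step I: nested partitions.** Let $k+1\le m\le n$, and put $J_0=\lceil\log_2m\rceil$ and $J=\lceil\log_2n\rceil$. For $J_0\le j\le J$, form a partition $\mathcal P_j$ of $\{1,\dots,n\}$ by cutting between $i$ and $i+1$ whenever one of the following holds:

- $i$ is a knot, or $\varepsilon_i\ne\varepsilon_{i+1}$;
- $i$ is a multiple of $2^{J-j}$;
- $x_i$ and $x_{i+1}$ lie in different cells of the dyadic partition of $[0,1]$ into $2^j$ intervals.

These partitions are nested, and $\mathcal P_J$ consists of singletons. The partition $\mathcal P_j$ has at most $2k+2^{j+1}\le4\cdot2^j$ cells. Each cell has at most $2^{J-j}$ points and spans a length at most $2^{-j}$. The rows inside a cell are not knots, and $\varepsilon$ is constant on them.

**Step II: a stopping rule.** Given $\lambda\ge0$, put $t_j=\lambda2^{j(r-1)}/C_0$. Start from $\mathcal P_{J_0}$. Replace a cell $A$ of level $j<J$ by its subcells in $\mathcal P_{j+1}$ whenever $S_A(\xi)>t_j$, and continue until no replacement is possible. Call the resulting partition $\mathcal Q$.

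Each $A\in\mathcal Q$, of level $j$ say, either satisfies $S_A(\xi)\le t_j$ or has no row inside it. Proposition B.2, Cauchy–Schwarz and Lemma B.1 therefore give
$$\langle\xi,h\rangle\le\Big(\sum_{A\in\mathcal Q}M_A(\xi)^2\Big)^{1/2}\|h\|+\lambda\{\varphi(h)+\gamma\|h\|\}.$$
Consequently, for every realization of $\xi$ and every $\lambda\ge0$,
$$\Phi_\lambda(\xi)\le2\lambda^2\gamma^2+2\sum_{A\in\mathcal Q}M_A(\xi)^2. \tag{8}$$

**Step III: expectations.** Suppose that $p>2$, that $\xi$ is as in Lemma B.3, and that $\lambda\ge\sqrt n\,m^{1/2-r}$ is deterministic. Writing $A^+$ for the parent of $A$, we have
$$\sum_{A\in\mathcal Q}M_A^2\le\sum_{A\in\mathcal P_{J_0}}M_A^2+\sum_{j=J_0}^{J-1}\sum_{A\in\mathcal P_{j+1}}M_A^2\,1\{S_{A^+}>t_j\}.$$
By (6), the first sum has mean at most $Cm\log(en/m)$. Put $L_j=1+J-j$. By Lemma B.3, the double sum has mean at most
$$C\sum_{j=J_0}^{J-1}2^jL_j\big\{\tau(t_j)+(2^{J-j}/t_j^2)^{p/2}\big\}.$$
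The assumption on $\lambda$ gives $2^{J-j}/t_j^2\le C(m/2^j)^{2r-1}$. Since $(2r-1)p/2>1$, the terms involving this ratio sum to at most $CmL_{J_0}\le Cm\log(en/m)$. Thus
$$\mathbb E\Phi_\lambda(\xi)\le C\Big\{m\log\frac{en}m+\frac{\lambda^2\Gamma}n+\sum_{j=0}^J2^jL_j\,\tau(t_j)\Big\}. \tag{9}$$

### B.2. Proofs of Theorems 2.1 and 2.5

By scaling, take $\sigma=1$. By Lemma A.3, the first assertion of Theorem 2.5 follows from
$$\mathbb E\Phi_\lambda(\xi)\le C\Big\{m\log\frac{en}m+\frac{\lambda^2\Gamma}n+n(\lambda n^{r-1})^{2-p}\Big\}. \tag{10}$$
Lemma B.1 gives $\varphi(h)\ge-\gamma\|h\|$. Hence $\Phi_\lambda(\xi)\le2\|\xi\|^2+2\lambda^2\gamma^2$, which proves (10) for $p=2$.

Let $p>2$. If $\xi'$ is an independent copy of $\xi$, Jensen's inequality gives $\mathbb E\Phi_\lambda(\xi)\le\mathbb E\Phi_\lambda(\xi-\xi')$. We may therefore assume that $\xi$ is as in Lemma B.3. Because $p\le p_r$,
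$$\beta:=1-(r-1)(p-2)\ge\frac1{2r-1}>0.$$
It follows that
$$\sum_{j=0}^J2^jL_j\tau(t_j)\le C\lambda^{2-p}\sum_{j=0}^J(1+J-j)2^{j\beta}\le C\lambda^{2-p}n^\beta=Cn(\lambda n^{r-1})^{2-p}.$$
Now (9) proves (10).

Next take $\lambda=n^{1-r}(n/m)^{2r/p}$. This is at least $\sqrt n\,m^{1/2-r}$ because $2r/p\ge r-1/2$. If $K(\theta)\le m$, then $\Gamma\le m^{2r}$, and each of the last two terms in (10) is at most $n(m/n)^\alpha$. This completes the proof of Theorem 2.5.

For Theorem 2.1, use $F\le\Phi_\lambda$ with $m=K(\theta)$ if $K(\theta)\le n$. Otherwise use $F(\xi)\le\|\xi\|^2$. ∎

### B.3. Proofs of Theorem 2.2 and Corollary 2.3

*Proof of Theorem 2.2.* Take $\sigma=1$, assume $K_*\le n$, and write $L=\log(en/K_*)$.

First let $p=2$. Apply (8) with $m=K_*$ and the random value
$$\lambda=C_02^{-J_0(r-1)}\max_{A\in\mathcal P_{J_0}}S_A(\xi).$$
No cell is subdivided. Bounding the maximum of the squares by their sum and using (6), we get $\mathbb E\lambda^2\le CnK_*^{2-2r}$. Hence $\gamma^2\mathbb E\lambda^2\le CK_*$. Since $F\le\Phi_\lambda$ pointwise,
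$$\mathbb EF(\xi)\le CK_*L. \tag{11}$$
This proves the theorem for $p=2$.

Now let $p>2$, and symmetrize as before. Put $B=n^{1/p}$ and write $\xi=\xi^{\le}+\xi^{>}$, where $\xi_i^\le=\xi_i1\{|\xi_i|\le B\}$. Each of the two vectors has independent symmetric coordinates, and $F(\xi)\le2F(\xi^\le)+2F(\xi^>)$. The coordinates of $\xi^>$ have variance at most $CB^{2-p}$, so (11) and homogeneity give $\mathbb EF(\xi^>)\le CB^{2-p}K_*L$.

Apply (9) to $\xi^\le$, with $m=K$ and
$$\lambda=\max\{\sqrt nK^{1/2-r},\ 4C_0B\sqrt L\,K_*^{1-r}\}.$$
Then $\lambda^2\Gamma/n\le K+CB^{2-p}K_*L$ and $t_j\ge4B\sqrt L(2^j/K_*)^{r-1}$. The levels with $2^j\le K_*$ contribute to the sum in (9) at most
$$CB^{2-p}K_*\sum_{2^j\le K_*}\Big(\frac{2^j}{K_*}\Big)^\beta\Big(L+\log\frac{K_*}{2^j}\Big)\le CB^{2-p}K_*L.$$
At the other levels $t_j^2\ge16B^2L$. So, for $|y|\le B$,
$$y^2e^{-t_j^2/(8y^2)}\le e^{-L}y^2e^{-t_j^2/(16y^2)}\le C\,\frac{K_*}n\,|y|^pB^{2-p}.$$
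Since $\sum_{j\le J}2^jL_j\le Cn$, these levels contribute at most $CB^{2-p}K_*$. Finally $B^{2-p}=n^{2/p-1}$, and therefore
$$\mathbb EF(\xi)\le C\{K\log(en/K)+n^{2/p-1}K_*L\}.$$
Lemma A.3 finishes the proof. ∎

*Proof of Corollary 2.3.* Here constants may depend on $C_1$. Take $\theta=\theta^*$, so that $K\le C(k+1)$ and $K_*\le C(k+1)^{2r/(2r-1)}$. Theorem 2.1 gives the bound with $\kappa^\alpha$. If $K_*\le n$, Theorem 2.2 gives the bound with $H\log(e/\kappa)$.

For the remaining case, put $G=n\kappa^{2r}$ and note that
$$\kappa^\alpha=n^{2/p-1}G^{1-2/p},\qquad H=n^{2/p-1}G^{1/(2r-1)}. \tag{12}$$
If $K_*>n$, then $G\ge c$. Since $1-2/p<1/(2r-1)$, we get $\kappa^\alpha\le CH$, and the first bound suffices.

The last assertion follows from $H/\kappa=n^{2/p-1}(k+1)^{1/(2r-1)}$. ∎

### B.4. Proof of Corollary 2.4

Here constants depend on $r$ and $c_0$. Let $\eta=C'\log n/n$ with $C'$ large. By the assumption on $n$, we may suppose that $2r\eta\le c_0/(k+1)$.

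Apply Chernoff's bound to the cells of a regular grid with mesh between $\eta/4$ and $\eta/2$. With probability at least $1-1/n$, every subinterval of $[0,1]$ of length $\delta\ge\eta$ contains at least $cn\delta$ design points. We work on this event. Cutting an interval into $2r$ equal parts and using alternate parts gives the following property.

$(*)$ Every interval of length $\delta\ge2r\eta$ contains at least $cn\delta$ disjoint $r$-tuples of design points, with mutual distances at least $\delta/(2r)$ within each tuple.

Let $g(x)=(x-z_l)_+^{r-1}$. By the Hermite–Genocchi formula, $d_j(g)$ is the probability that a uniformly random convex combination of $x_j,\dots,x_{j+r-1}$ exceeds $z_l$. Hence $Dg\ge0$. Almost surely, $Dg$ is supported on the at most $r$ rows with $x_j<z_l<x_{j+r}$.

By $(*)$, each gap of $0,z_1,\dots,z_k,1$ contains at least $r$ design points. Therefore the entries of $Dg$ sum to one, and the supports for different $l$ are disjoint. It follows that $V(\theta^*)=V$ and that $\theta^*$ has at most $rk$ knots.

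At most $k+1$ pieces of $\theta^*$ have $s_i\ne s_{i+1}$, and each of them contains all design points in one of those gaps. By $(*)$ and (3), each has $\rho^2\ge cn(k+1)^{1-2r}$. So $K(\theta^*)\le C(k+1)$, and Theorem 2.1 bounds the conditional risk by $C\sigma^2\psi(\kappa)$.

It remains to compare norms. Let $w=\hat f-f^*$, and divide $[0,1]$ into equal intervals $U$ with length between $2r\eta$ and $4r\eta$. Put
$$v_U=\sum_{j:\,x_{j+r-1}\in U}|(D\hat\theta_V)_j|+\sum_{l:\,z_l\in U}|\beta_l|,\qquad\text{so that}\quad\sum_Uv_U\le2V.$$
All design gaps are at most $\eta$. The formulas for $\hat f$ and $f^*$ therefore show that, on $U$, $w$ is within $Cv_U\eta^{r-1}$ of a polynomial of degree less than $r$. Apply Lagrange interpolation to this polynomial at each tuple in $(*)$, and average over the tuples. This gives
$$\int_Uw^2\le\frac Cn\sum_{x_i\in U}w(x_i)^2+Cv_U^2\eta^{2r-1}.$$
Sum over $U$ and take conditional expectations. ∎

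### B.5. Proof of Theorem 2.6

Take $\sigma=1$. By (4), every $\theta^*\in\Theta_k$ has $K\le C(k+1)$. The upper bound in (a) follows from Theorem 2.5 with $m=C(k+1)$ if this is at most $n$, and from the choice $\lambda=0$ otherwise.

For the lower bounds, we rescale $\lambda$ and take $D$ to be the ordinary difference matrix $\nabla^r$.

**Step I: the signal.** Let $q=k/r$ and $b=\lfloor n/(q+1)\rfloor$, so that $b\ge2r$. For $1\le i\le q$, call the rows $ib-r+1,\dots,ib$ the $i$th *cluster*. Choose $\theta$ so that $D\theta$ equals $(-1)^i$ on the $i$th cluster and is zero elsewhere. The pieces with a sign change have at least $b$ points, so $a\theta\in\Theta_k$ for every $a>0$.

We have $V(a\theta+h)-V(a\theta)\ge\varphi(h)$ for all $h$. For any fixed $h$, equality holds once $a$ is large. So, for fixed $\xi$ and large $a$, the estimation error at $\theta^*=a\theta$ is the maximizer in the definition of $\Phi_\lambda(\xi)$ or of $F(\xi)$, respectively. By Fatou's lemma,
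$$\sup_aR(\hat\theta_\lambda,a\theta)\ge\frac{\mathbb E\Phi_\lambda(\xi)}n\ge\frac{\mathbb EF(\xi)}n,\qquad\sup_aR(\hat\theta_{V(a\theta)},a\theta)\ge\frac{\mathbb EF(\xi)}n. \tag{13}$$

**Step II: the logarithmic term.** For $1\le i\le q$ and $t\in\{1,2,4,\dots\}$ with $t\le b-r$, define a vector $f$ by
$$f_{ib+y}=(-1)^{r+i}\binom{t-y+r-1}{r-1}\quad\text{for }1\le y\le t,$$
with all other entries zero. Outside the $i$th cluster, $Df$ has a single nonzero entry, equal to $(-1)^i$, at row $ib+t$. The entries of $Df$ sum to zero, because $f$ vanishes on the first $r$ and the last $r$ coordinates. Hence $\varphi(f)=0$.

Normalize these vectors to unit length. Their entries are then at most $Ct^{-1/2}$ in absolute value. Vectors with different $i$ are orthogonal. Two vectors with the same $i$ and lengths $t\le t'$ have inner product at most $C\sqrt{t/t'}$. The Gram matrix therefore has operator norm at most $C$.

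The vector $h=\sum_f\langle\xi,f\rangle_+f$ satisfies $\varphi(h)\le0$ and $\|h\|^2\le C\sum_f\langle\xi,f\rangle_+^2$. So $F(\xi)\ge c\sum_f\langle\xi,f\rangle_+^2$. When the errors are random signs, each term has mean $1/2$, and thus
$$\mathbb EF(\xi)\ge cq\log(eb)\ge cn\psi(\kappa). \tag{14}$$

**Step III: a strict descent direction.** For $0\le i<q$ and $1\le y\le b$, let $h_{ib+y}=(-1)^{i+1}\binom{y-1}{r-1}$, and let $h$ vanish after index $qb$. Then $Dh$ vanishes outside the clusters. Telescoping over each cluster gives $\varphi(h)=-(2q-1)$. Also $\|h\|^2\le qb^{2r-1}$. So $h^\circ=h/\|h\|$ satisfies
$$\varphi(h^\circ)\le-g,\qquad g^2:=qb^{1-2r}\asymp G,$$
with $G$ as in (12).

Let $z=z(\xi)$ satisfy $\|z\|\le1$, $\|Dz\|_1\le g$ and $\langle\xi,z\rangle\ge0$. Then $\varphi(z+h^\circ)\le0$ and $\|z+h^\circ\|\le2$. Since $\mathbb E\langle\xi,h^\circ\rangle=0$, Jensen's inequality gives
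$$\mathbb EF(\xi)\ge\tfrac14\big(\mathbb E\langle\xi,z\rangle\big)^2. \tag{15}$$
For $t\ge1$, let $\mu_t$ be the law with mass $t^{-p}/2$ at each of $\pm t$ and the remaining mass at zero. I.i.d. errors from $\mu_t$ satisfy (1).

**Step IV: proof of (a).** Put $t_*=(n/g^2)^{1/p}\ge1$, so that $t_*^2g^2=nt_*^{2-p}\asymp n\kappa^\alpha$.

If $\lambda\ge t_*$, the test vector $\lambda gh^\circ$ gives $\mathbb E\Phi_\lambda\ge\lambda^2g^2\ge t_*^2g^2$.

If $\lambda<t_*$, draw the errors from $\mu_t$ with $t=2^{r+1}t_*$, and use the test vector $\xi/2$. Since $\|D\xi\|_1\le2^r\|\xi\|_1=2^r\|\xi\|^2/t$, we get $\Phi_\lambda(\xi)\ge\|\xi\|^2/4$. This has mean $nt^{2-p}/4$.

In both cases $\mathbb E\Phi_\lambda\ge cn\kappa^\alpha$. Together with (13) and (14), this proves (a).

**Step V: proof of (b).** First suppose that $g\ge1$. Let $\nu=\lfloor g^2\rfloor$, and use $\mu_t$ with $t=(n/\nu)^{1/p}$. The number of nonzero errors is binomial with integer mean $\nu$, so it is at least $\nu$ with probability at least $1/2$. On that event set
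$$z_i=2^{-r}\nu^{-1/2}\operatorname{sgn}(\xi_i) \tag{16}$$
at $\nu$ of these indices, and $z_i=0$ elsewhere. Off the event, set $z=0$. By (15) and (12), $\mathbb EF\ge c\nu t^2\asymp n\kappa^\alpha$.

Next suppose that $g<1$. Use $\mu_t$ with $t=n^{1/p}$, and put $w=g^{-2/(2r-1)}>1$. With probability at least $1/e$, exactly one error $\xi_l$ is nonzero. Fix a smooth $\chi$ supported on $[-1,1]$ with $\chi(0)=1$. On that event set
$$z_i=c\operatorname{sgn}(\xi_l)\,w^{-1/2}\chi((i-l)/w),$$
and off the event set $z=0$. If $c$ is small enough, then $\|z\|\le1$ and $\|Dz\|_1\le cw^{1/2-r}\int|\chi^{(r)}|\le g$. By (15) and (12), $\mathbb EF\ge cn^{2/p}/w\asymp nH$.

These two cases, together with (13) and (14), prove (b).

**Step VI: proof of (c).** Fix an integer $b\ge2r$, put $n=b(q+1)$ and $k=rq$, and let $q\to\infty$. Steps I and III still apply. With $\nu=\lfloor g^2\rfloor$, we have $\nu/n\to b^{-2r}$ and $\kappa\to r/b$.

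Suppose that $\mathbb P(|\xi_1|>t)>b^{-2r}$. With probability tending to one, at least $\nu$ errors exceed $t$ in absolute value. Use (16) at $\nu$ such indices. Then (13), (15) and the hypothesis give
$$b^{-2r}t^2\le C'b^{-1}\log b,$$
where $C'$ does not depend on $b$ or $t$. Therefore
$$\mathbb P\big\{\xi_1^2>2C'b^{2r-1}\log b\big\}\le b^{-2r}\qquad\text{for every integer }b\ge2r.$$
Summing over dyadic $b$ shows that all moments of order less than $4r/(2r-1)$ are finite. ∎

## Appendix C. Proofs of Key Technical Results

### C.1. Proof of Lemma B.1

Let $Q_i$ be the monic polynomial that attains $\rho(I_i)$. It is orthogonal on $I_i$ to all polynomials of lower degree. So the coefficient of $x^{r-1}$ in the least squares polynomial of $h$ on $I_i$ is
$$a_i(h)=\rho(I_i)^{-2}\sum_{l\in I_i}Q_i(x_l)h_l,\qquad\text{and}\qquad|a_i(h)|\le\frac{\|h_{I_i}\|}{\rho(I_i)}.$$
By Lemmas A.2(1) and A.1, $a_i(h)=\sum_{j_i<j\le j_{i+1}}\pi_jd_j(h)$. Here the weights $\pi_j$ are nonnegative, sum to one over this range, and do not depend on $h$. Define
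$$u_j=s_i+(s_{i+1}-s_i)\sum_{j_i<l\le j}\pi_l\qquad\text{for }j_i\le j\le j_{i+1}.$$
Then $|u_j|\le1$, $u_{j_i}=s_i$, and $u$ is monotone on each of these $k+1$ ranges. Since $u_0=u_{n-r+1}=0$, summation by parts gives
$$\sum_{j=1}^{n-r}u_j(Dh)_j=-\sum_{i=0}^k(s_{i+1}-s_i)a_i(h).$$
Each index lies in at most $r$ pieces. By Cauchy–Schwarz, the right side is therefore at most $\gamma\|h\|$ in absolute value.

Put $\varepsilon_j=1$ if $u_j\ge0$, and $\varepsilon_j=-1$ otherwise. This sequence changes sign at most $k+1$ times, and $|y|-u_jy\ge(\varepsilon_jy)_-$ for all real $y$. Hence
$$\varphi(h)-\sum_ju_j(Dh)_j\ge\sum_{j\text{ not a knot}}(\varepsilon_j(Dh)_j)_-,$$
which proves the lemma. ∎

### C.2. Proof of Proposition B.2

We first treat a weighted first-order problem. Bounding isotonic slopes by maximal averages is the device used in [18].

**Lemma C.1.** *Let $w_1,\dots,w_N$ be real numbers with $w_i^2\ge1$. There is a finite family of vectors $a$, determined by $w$, with $\sum_a\|a\|^2\le20(1+\log_2\|w\|^2)$, such that for all $z,\mu\in\mathbb R^N$,*
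$$\sum_iz_iw_i\mu_i\le\Big(\sum_aX_a(z)^2\Big)^{1/2}\Big(\sum_iw_i^2\mu_i^2\Big)^{1/2}+2X_w(z)\sum_{i<N}(\mu_{i+1}-\mu_i)_-.$$

*Proof.* Let $W_j=\sum_{i\le j}w_i^2$ and $Z_j=\sum_{i\le j}w_iz_i$ for $0\le j\le N$. Let $\mathcal G$ be the greatest convex minorant of the points $(W_j,Z_j)$, and let $\eta_i$ be its slope on $[W_{i-1},W_i]$. The differences $R_j=Z_j-\mathcal G(W_j)$ lie in $[0,2X_w(z)]$, and $R_0=R_N=0$. Summation by parts gives
$$\sum_iz_iw_i\mu_i=\sum_iw_i^2\eta_i\mu_i-\sum_{j=1}^{N-1}R_j(\mu_{j+1}-\mu_j).$$
By Cauchy–Schwarz, it remains to bound $\sum_iw_i^2\eta_i^2$.

Given $i$, let $j\ge i$ be the first index with $R_j=0$. By convexity, $\eta_i=\eta_j\ge Z_j/W_j$. Choose the integer $d\ge0$ with $2^d\le W_j<2^{d+1}$. Then $W_i<2^{d+1}$ and
$$(\eta_i)_-^2\le4^{-d}\max_{l:\,W_l<2^{d+1}}Z_l^2.$$
Multiplying by $w_i^2$ and summing over $i$ gives
$$\sum_iw_i^2(\eta_i)_-^2\le\sum_{d=0}^{\lfloor\log_2W_N\rfloor}X_{a^d}(z)^2,\qquad a^d_i=2^{(1-d)/2}w_i1\{W_i<2^{d+1}\}.$$
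Each of these vectors has $\|a^d\|^2\le4$.

For the positive parts, take the last $j<i$ with $R_j=0$. Then $\eta_i\le(Z_N-Z_j)/(W_N-W_j)$, and the same argument applies from the right end. A tail sum is a difference of two partial sums, so it suffices to double the resulting vectors. Each then has squared norm at most $16$. ∎

*Proof of Proposition B.2.* Replacing $(z,h)$ by $(-z,-h)$, we may assume that $\varepsilon=1$. All vectors below are restricted to $A$, and $N=|A|$. If $N\le r$, take $\mathcal A$ to be the coordinate vectors. So assume $N>r$, and let $v=\sum_{j\text{ inside }A}((Dh)_j)_-$.

**Step I: near monotonicity.** Fix $U\subset A$ with $|U|=r-1$. We claim that the decreases of $i\mapsto h[U\cup\{i\}]$, along any increasing sequence in $A\setminus U$, add up to at most $v$.

Solving a triangular system, choose $g$ with $d_{\min A}(g)=0$ and $(Dg)_j=((Dh)_j)_-$ on the rows inside $A$. Put $f=h+g$. Then $Df\ge0$ and $Dg\ge0$ on these rows.

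Since $(Df)_j=(x_{j+r}-x_j)f[\{j,\dots,j+r\}]$, Lemma A.1 shows that all divided differences of $f$ on $r+1$ points of $A$ are nonnegative. The same holds for $g$. Hence $f[U\cup\{i\}]$ and $g[U\cup\{i\}]$ are nondecreasing in $i$. By Lemma A.1 again, $g[U\cup\{i\}]\in[0,v]$. This proves the claim.

**Step II: a fixed set of nodes.** Fix an $r$-subset $T\subset A$. Because $\sum_{t\in T}\ell_{T,t}=1$, we can assign each $i\in A$ to the smallest $t\in T$ with $\ell_{T,t}(x_i)\ge1/r$. This partitions $A$ into sets $E_t$, with $t\in E_t$.

Fix $t\in T$, and put $U=T\setminus\{t\}$ and $\omega(x)=\prod_{l\in U}(x-x_l)$. Then $\ell_{T,t}=\omega/\omega(x_t)$, and $E_t$ is disjoint from $U$. For $i\in E_t$, Newton's formula gives $(h-P_Th)_i=w_i\mu_i$, where
$$w_i=\frac{r\,\omega(x_i)}{|\omega(x_t)|},\qquad\mu_i=\frac{|\omega(x_t)|}r\big(h[U\cup\{i\}]-h[T]\big).$$
Here $w_i^2\ge1$ and $\sum_{i\in E_t}w_i^2\le r^2\|\ell_{T,t}\|^2$. Apply Lemma C.1 on $E_t$, and extend its vectors by zero to obtain a family $\mathcal A_{T,t}$. With Step I, this gives
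$$\sum_{i\in E_t}z_i(h-P_Th)_i\le\Big(\sum_{a\in\mathcal A_{T,t}}X_a(z)^2\Big)^{1/2}\|(h-P_Th)_{E_t}\|+2v\,X_{\omega1_{E_t}}(z).$$

The set $E_t$ is defined by at most $r$ polynomial inequalities of degree less than $r$. So $A$ splits into at most $C$ intervals on each of which $1_{E_t}$ is constant and $\omega$ is monotone. Since $|\omega|\le\delta^{r-1}$ on $A$, the sequence $\omega1_{E_t}$ has supremum norm and total variation at most $C\delta^{r-1}$. Summation by parts gives $X_{\omega1_{E_t}}(z)\le C\delta^{r-1}S_A(z)$.

We also have $\langle z,P_Th\rangle\le\|\Pi z\|\,\|P_Th\|$. Let $\mathcal A_T$ consist of all the families $\mathcal A_{T,t}$, together with an orthonormal basis of the range of $\Pi$. Summing over $t$ and using Cauchy–Schwarz, we obtain
$$\langle z,h\rangle\le\Big(\sum_{a\in\mathcal A_T}X_a(z)^2\Big)^{1/2}\big(\|P_Th\|^2+\|h-P_Th\|^2\big)^{1/2}+C\delta^{r-1}S_A(z)\,v. \tag{17}$$

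**Step III: averaging.** Draw $T$ by volume sampling. By Lemma A.2(2),
$$\mathbb E_T\big(\|P_Th\|^2+\|h-P_Th\|^2\big)\le2\|h\|^2+3\mathbb E_T\|h-P_Th\|^2\le(3r+5)\|h\|^2.$$
Average (17) over $T$ and apply Cauchy–Schwarz. This proves the required inequality for the family
$$\mathcal A=\Big(\sqrt{(3r+5)\mathbb P(T)}\;a\ :\ T\subset A,\ |T|=r,\ a\in\mathcal A_T\Big),$$
which depends only on the design. Finally, Jensen's inequality and Lemma A.2(3) give
$$\sum_{a\in\mathcal A}\|a\|^2\le(3r+5)\Big\{r+20\,\mathbb E_T\sum_{t\in T}\big(1+\log_2(r^2\|\ell_{T,t}\|^2)\big)\Big\}\le C\log(eN).\qquad∎$$

### C.3. Proof of Lemma B.3

For every $s\ge0$ and $y>0$, we have $e^{-1/y}\le C_sy^s$. Taking $s=p/2-1$ gives $\tau(t)\le Ct^{2-p}$.

Let $Q=\sum_{i\in A}\xi_i^2$. Conditionally on the absolute values of the errors, their signs may be taken independent and uniform. Cauchy–Schwarz and (7) give
$$\mathbb E\big[X_a^2\,1\{S_A>t\}\,\big|\,|\xi_1|,\dots,|\xi_n|\big]\le Ce^{-t^2/(4Q)}\sum_{i\in A}a_i^2\xi_i^2.$$
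Put $Q_i=Q-\xi_i^2$, which is independent of $\xi_i$. Since $Q\le2\max(\xi_i^2,Q_i)$,
$$\mathbb E\big[\xi_i^2e^{-t^2/(4Q)}\big]\le\tau(t)+\mathbb E\xi_i^2\;\mathbb Ee^{-t^2/(8Q_i)}\le\tau(t)+Ct^{-p}\,\mathbb EQ_i^{p/2}.$$
By Minkowski's inequality, $\mathbb EQ_i^{p/2}\le(4|A|)^{p/2}$. Multiplying by $a_i^2$ and summing over $i$ proves the lemma. ∎

## References

[1] Avron, H. and Boutsidis, C. (2013). Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.* 34.

[2] Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* 46.

[3] Birman, M. Š. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.

[4] Chatterjee, S., Guntuboyina, A. and Sen, B. (2015). On risk bounds in isotonic and other shape restricted regression problems. *Ann. Statist.* 43.

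[5] Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* 23.

[6] Dereziński, M. and Warmuth, M. K. (2017). Unbiased estimates for linear regression via volume sampling. arXiv:1705.06908.

[7] Guntuboyina, A., Lieu, D., Chatterjee, S. and Sen, B. (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. *Ann. Statist.* 48. arXiv:1702.05113.

[8] Han, Q. and Wellner, J. A. (2018). Robustness of shape-restricted regression estimators: an envelope perspective. arXiv:1805.02542.

[9] Kim, S.-J., Koh, K., Boyd, S. and Gorinevsky, D. (2009). $\ell_1$ trend filtering. *SIAM Rev.* 51.

[10] Lin, K., Sharpnack, J., Rinaldo, A. and Tibshirani, R. J. (2016). Approximate recovery in changepoint problems, from $\ell_2$ estimation error rates. arXiv:1606.06746.

[11] Madrid Padilla, O. H. and Chatterjee, S. (2021). Risk bounds for quantile trend filtering. arXiv:2007.07472.

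[12] Ortelli, F. and van de Geer, S. (2021). Prediction bounds for higher order total variation regularized least squares. *Ann. Statist.* 49.

[13] Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. *Found. Comput. Math.* 16.

[14] Steidl, G., Didas, S. and Neumann, J. (2006). Splines in higher order TV regularization. *Int. J. Comput. Vis.* 70.

[15] Tibshirani, R. J. (2014). Adaptive piecewise polynomial estimation via trend filtering. *Ann. Statist.* 42.

[16] Tibshirani, R. J. (2020). Divided differences, falling factorials, and discrete splines: another look at trend filtering and related problems. arXiv:2003.03886.

[17] Wang, Y.-X., Smola, A. and Tibshirani, R. J. (2014). The falling factorial basis and its statistical applications. arXiv:1405.0558.

[18] Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* 30.
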